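\documentclass[a4paper]{article}
\usepackage[margin=3.3cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}
\setenumerate{label=(\roman*)}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{proposition}[lemma]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[lemma]{Definition}
\newtheorem{remark}[lemma]{Remark}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\gL}{\mathrm{L}}
\newcommand{\gd}{\,\mathrm{d}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ada}[1]{\emph{(#1).}}

\title{Spectral representations of interpolation spaces between $\gL^p$ and a reproducing kernel Hilbert space}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\frenchspacing
\maketitle

\begin{abstract}
For a reproducing kernel Hilbert space $H$, Bitzer and Steinwart described the interpolation spaces $[\gL^2,H]_{\theta,r}$ by the eigenvalues and eigenfunctions of the integral operator. We extend their theorem to $[\gL^p,H]_{\theta,r}$ for all $0<p\leq\infty$ and $0<r\leq\infty$. For $p\neq2$, the only assumption on $H$ is that its functions belong to $\gL^p$. The representation uses one change of density for each dyadic part of the spectrum. We also determine what is lost with fewer densities: one density per function costs a shift of the fine index, and one density for all functions costs a shift of $\theta$. A Sobolev space shows that neither shift can be reduced. As an application, we characterise the functions whose regularisation error decays at a given rate under all covariate shifts in a given class.
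\end{abstract}

\section{Introduction}

The analysis of a kernel method usually starts from the assumption that the target function lies somewhere between a reproducing kernel Hilbert space (RKHS) $H$ and a larger space in which errors are measured. If the larger space is $\gL^2(\nu)$, such assumptions can be read off from an eigenfunction expansion. Steinwart and Scovel \cite{SS} identified $[\gL^2(\nu),H]_{\theta,2}$ with the range of a power of the integral operator of the kernel. Building on work of Gilbert \cite{Gilbert}, Bitzer and Steinwart \cite[Theorem 3.1]{BS} then showed that for all $1\leq r\leq\infty$, the norm of $[\gL^2(\nu),H]_{\theta,r}$ is equivalent to an $\ell^r$-norm of dyadic blocks of the expansion.

The space $\gL^2(\nu)$ is tied to the least squares loss and to one fixed distribution. Other problems lead to other exponents.
\begin{itemize}
\item For a Lipschitz continuous loss, the excess risk is bounded by an $\gL^1$-distance. The approximation error is therefore controlled by interpolation with $\gL^1(\nu)$, compare \cite{SZ} and \cite[Chapter 5]{svm}.
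\item Interpolation between the bounded functions and $H$ gives assumptions that do not involve the distribution of the covariates. They were used in \cite{PG} to obtain bounds that hold with high probability.
\end{itemize}
We therefore study the spaces
\begin{equation}\label{eq:space}
[\gL^p(\nu),H]_{\theta,r},\qquad 0<p\leq\infty,\quad 0<\theta<1,\quad 0<r\leq\infty.
\end{equation}
For $p\neq2$ there is no longer a pair of Hilbert spaces to diagonalise. However, the kernel has an integral operator on $\gL^2(w\gd\nu)$ for many weights $w$, and we ask how many of these operators are needed.
\begin{itemize}
\item Can the spaces \eqref{eq:space} be described by the eigenvalues and eigenfunctions of these operators?
\item Is one weight enough, if it may depend on the function?
\item How close can one get with the same weight for all functions?
\end{itemize}
Theorem \ref{thm:main} answers the first question affirmatively for all parameters and contains \cite[Theorem 3.1]{BS} as the case $p=2$. By Theorem \ref{thm:one}, one weight per function changes $1/r$ by at most $(1-\theta)|1/2-1/p|$, and nothing is lost if $p>2$ and $r=\infty$. Theorem \ref{thm:fixed} constructs a single weight for which the loss in $\theta$ is governed by the decay of the eigenvalues. Theorem \ref{thm:sharp} shows that these losses do occur.

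Interpolation of two Hilbert spaces is well understood, see \cite{Ameur,CHM}, and we claim no novelty for $p=2$, including $r<1$. Spectral decompositions of real interpolation spaces are also known for domains of sectorial operators with a suitable functional calculus \cite{KW}. We assume no such structure, and we are not aware of an earlier spectral representation of \eqref{eq:space} for a general RKHS and $p\neq2$. Our methods have several sources. Passing from $\gL^p$ to weighted $\gL^2$-spaces goes back to Maurey \cite{Maurey} and Lewis \cite{Lewis}. The slowly varying sequences in our proofs are a form of frequency envelopes \cite{Tao}. The weight in Theorem \ref{thm:fixed} is an infinite-dimensional relative of Lewis' density and of optimal designs \cite{Kiefer}, and its construction resembles the reweighting of leverage scores in \cite{Cohen}. For other uses of optimisation over designs in an RKHS, see \cite{CLW,JAT,NU}.

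Section \ref{sec:prelim} introduces the weights and the associated power spaces. The four theorems are stated in Section \ref{sec:results} and applied to covariate shift in Section \ref{sec:appl}. Section \ref{sec:proofs} contains the proofs, and an appendix records the standard facts on interpolation that they use.

\section{Preliminaries}\label{sec:prelim}

Let $(X,\mathcal A,\nu)$ be a measure space with $\nu\neq0$. All functions are real-valued. We write $\|\cdot\|_p$ for the quasi-norm of $\gL^p(\nu)$ and put $1/\infty:=0$. A \emph{weight} is a measurable function $w$ with $0<w<\infty$ almost everywhere. The $\gL^2$-space of $w\gd\nu$ is denoted by $\gL^2(w)$ and its norm by $\|\cdot\|_w$. All these spaces have the same null sets. The symbols $\lesssim$ and $\asymp$ denote inequalities up to constants and $\hookrightarrow$ denotes a continuous inclusion. Throughout, we use
\[
\sigma:=1-\frac2p\qquad\text{and}\qquad\delta:=\frac{(1-\theta)\sigma}{2}=(1-\theta)\Big(\frac12-\frac1p\Big).
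\]
Both numbers have the sign of $p-2$.

\subsection*{Interpolation spaces}
Let $E$ be one of the spaces $\gL^p(\nu)$ or $\gL^2(w)$, and let $H\hookrightarrow E$ be a Hilbert space. For $f\in E$, $h\in H$, and $t>0$, we put
\[
K(f,t,E):=\inf_{g\in H}\big(\|f-g\|_E+t\|g\|_H\big),\qquad J(h,t,E):=\|h\|_E+t\|h\|_H.
\]
For $0<\theta<1$ and $0<r\leq\infty$, the quasi-norm of $f$ in $[E,H]_{\theta,r}$ is the quasi-norm of $t\mapsto t^{-\theta}K(f,t,E)$ in $\gL^r((0,\infty),\mathrm dt/t)$. This gives a quasi-Banach space, see \cite[Chapter 3]{BL}.

\subsection*{Reproducing kernel Hilbert spaces and weights}
We work under the following assumption. For $p=2$, it is Assumption H of \cite{BS}.

\medskip\noindent\textbf{Assumption H$_p$.} $H$ is the RKHS of a measurable kernel $k$ on $X$, and every function in $H$ has finite $\gL^p(\nu)$-quasi-norm. If $p\neq2$, then $\nu$ is $\sigma$-finite. If $p=2$, then the map $H\to\gL^2(\nu)$ is compact.
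\medskip

The functions in $H$ that vanish almost everywhere form a closed subspace, and we replace $H$ by its orthogonal complement. This is again an RKHS, and it is isometric to the space $[H]_\sim$ of equivalence classes used in \cite{BS}. By the closed graph theorem, we then have $H\hookrightarrow\gL^p(\nu)$.

Let $\U$ be the set of weights $u$ with $\int u\gd\nu\leq1$. We put $\W_2:=\{1\}$ and, for $p\neq2$,
\[
\W_p:=\{u^\sigma\mid u\in\U\text{ and }H\text{ is compactly embedded into }\gL^2(u^\sigma)\}.
\]
Lemma \ref{lem:weights} shows that the compactness is automatic for $p>2$ and that $\W_p$ is never empty. For example, $\W_\infty$ consists of all strictly positive densities of mass at most one.

If $H$ is compactly embedded into $\gL^2(w)$, we consider the integral operator
\[
T_{k,w}:\gL^2(w)\to\gL^2(w),\qquad g\mapsto\int_Xk(\cdot,y)g(y)w(y)\gd\nu(y).
\]
Let $(\mu_{i,w})_{i\in I}$ be its non-zero eigenvalues in non-increasing order. There are associated eigenfunctions $e_{i,w}\in H$ that are orthonormal in $\gL^2(w)$ and for which $(\sqrt{\mu_{i,w}}\,e_{i,w})_{i\in I}$ is an orthonormal basis of $H$, see \cite[Lemma 2.12]{SS}. In particular, $H$ is separable. The $\mu_{i,w}$ are the eigenvalues of the quadratic form $\|\cdot\|_w^2$ on $H$. Hence they are increasing in $w$, and multiplying $w$ by $c>0$ multiplies them by $c$ without changing the eigenspaces.

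\subsection*{Power spaces}
For $f\in\gL^2(w)$ and $j\in\Z$, we put $b_{i,w}(f):=\int fe_{i,w}w\gd\nu$ and
\[
M_{j,w}:=\{i\in I\mid2^j<\mu_{i,w}\leq2^{j+1}\},\qquad
c_{j,w}(f):=\Big(\sum_{i\in M_{j,w}}b_{i,w}(f)^2\mu_{i,w}^{-\theta}\Big)^{1/2}.
\]
The power space $[H]_w^{(\theta,r)}$ consists of all $f$ with $f=\sum_ib_{i,w}(f)e_{i,w}$ in $\gL^2(w)$ and finite quasi-norm $\|(c_{j,w}(f))_j\|_{\ell^r}$. This is the space of \cite[Definition 2.3]{BS} for the measure $w\gd\nu$. In the next definition, each block chooses its own weight.

\begin{definition}\label{def:power}
Let Assumption H$_p$ be satisfied, $0<\theta<1$, and $0<r\leq\infty$.
\begin{enumerate}
\item For $p\geq2$, the space $[H]^{(p,\theta,r)}$ consists of all $f\in\gL^p(\nu)$ such that $f=\sum_ib_{i,w}(f)e_{i,w}$ in $\gL^2(w)$ for every $w\in\W_p$ and
\[
\|f\|_{[H]^{(p,\theta,r)}}:=\Big\|\Big(\sup_{w\in\W_p}c_{j,w}(f)\Big)_{j\in\Z}\Big\|_{\ell^r}<\infty.
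\]
\item For $p<2$, the space $[H]^{(p,\theta,r)}$ consists of all $f\in\gL^p(\nu)$ with
\[
\|f\|_{[H]^{(p,\theta,r)}}:=\inf\big\|\big(2^{-j\theta/2}\|f_j\|_{w_j}\big)_{j\in\Z}\big\|_{\ell^r}<\infty.
\]
The infimum is taken over all $w_j\in\W_p$ and all expansions $f=\sum_{j\in\Z}f_j$ in $\gL^p(\nu)$ with $f_j\in\operatorname{span}\{e_{i,w_j}\mid i\in M_{j,w_j}\cup M_{j+1,w_j}\}$.
\end{enumerate}
\end{definition}

Since $\W_2=\{1\}$, the space $[H]^{(2,\theta,r)}$ is exactly the power space of \cite{BS}.

\section{Results}\label{sec:results}

We begin with the spectral representation. The two theorems that follow it reduce the number of weights, and the last one shows that they do so optimally.

\begin{theorem}\label{thm:main}
Let $0<p\leq\infty$, $0<\theta<1$, and $0<r\leq\infty$, and let Assumption H$_p$ be satisfied. Then
\[
[H]^{(p,\theta,r)}=[\gL^p(\nu),H]_{\theta,r}
\]
with equivalent quasi-norms. The constants depend only on $\theta$, $r$, and $\min\{p,2\}$.
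\end{theorem}

It is natural to ask whether all blocks can use the same weight. This is possible after a change of the fine index from $r$ to the number $r^*\in(0,\infty]$ given by
\[
\frac1{r^*}:=\max\Big\{\frac1r-(1-\theta)\Big(\frac12-\frac1p\Big),\,0\Big\}.
\]

\begin{theorem}\label{thm:one}
Let $p\neq2$, $0<\theta<1$, and $0<r\leq\infty$, and let Assumption H$_p$ be satisfied.
\begin{enumerate}
\item If $p>2$, then
\[
[\gL^p(\nu),H]_{\theta,r}\subset\bigcap_{w\in\W_p}[H]_w^{(\theta,r)}\subset[\gL^p(\nu),H]_{\theta,r^*}.
\]
In particular, all three spaces coincide for $r=\infty$.
\item If $p<2$, then
\[
[\gL^p(\nu),H]_{\theta,r^*}\subset\bigcup_{w\in\W_p}[H]_w^{(\theta,r)}\subset[\gL^p(\nu),H]_{\theta,r}.
\]
\end{enumerate}
The corresponding norm inequalities hold for $\sup_w\|f\|_{[H]_w^{(\theta,r)}}$ in (i) and for $\inf_w\|f\|_{[H]_w^{(\theta,r)}}$ in (ii), with constants depending only on $p$, $\theta$, and $r$.
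\end{theorem}

If the eigenvalues decay polynomially, one weight serves all functions and all parameters, at the price of a change in $\theta$.

\begin{theorem}\label{thm:fixed}
Let $p\neq2$ and $0<\beta<1$, and let Assumption H$_p$ be satisfied. Suppose that
\[
\sup_{w\in\W_p}\sum_{i\in I}\mu_{i,w}^\beta<\infty\quad\text{if }p>2,\qquad
\inf_{w\in\W_p}\sum_{i\in I}\mu_{i,w}^\beta<\infty\quad\text{if }p<2.
\]
Then there is a $w\in\W_p$ such that the following holds for all $0<\theta<1$ and $0<r\leq\infty$, where $\vartheta:=\theta+(1-\theta)(1-2/p)\beta$.
\begin{enumerate}
\item If $p>2$, then $[H]_w^{(\vartheta,r)}\hookrightarrow[\gL^p(\nu),H]_{\theta,r}\hookrightarrow[H]_w^{(\theta,r)}$.
\item If $p<2$ and $\vartheta>0$, then $[H]_w^{(\theta,r)}\hookrightarrow[\gL^p(\nu),H]_{\theta,r}\hookrightarrow[H]_w^{(\vartheta,r)}$.
\end{enumerate}
\end{theorem}

Neither loss is an artefact of the proofs. Both occur for the Sobolev space of order one on the circle $\T=\mathbb R/\Z$.

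\begin{theorem}\label{thm:sharp}
Let $\nu$ be the Lebesgue measure on $\T$ and $H=H^1(\T)$. Let $p\neq2$, $0<\theta,\eta<1$, and $0<r,s\leq\infty$.
\begin{enumerate}
\item Let $S$ be the intersection or the union in Theorem \ref{thm:one}, according to whether $p>2$ or $p<2$. Then
\begin{align*}
[\gL^p(\nu),H]_{\theta,s}\subset S&\quad\Leftrightarrow\quad s\leq\min\{r,r^*\},\\
S\subset[\gL^p(\nu),H]_{\theta,s}&\quad\Leftrightarrow\quad s\geq\max\{r,r^*\}.
\end{align*}
\item Theorem \ref{thm:fixed} applies for all $1/2<\beta<1$, and $\vartheta\to\theta+\delta$ as $\beta\to1/2$. Conversely, for every $w\in\W_p$,
\begin{align*}
[H]_w^{(\eta,s)}\subset[\gL^p(\nu),H]_{\theta,r}&\quad\Rightarrow\quad\eta\geq\max\{\theta,\theta+\delta\},\\
[\gL^p(\nu),H]_{\theta,r}\subset[H]_w^{(\eta,s)}&\quad\Rightarrow\quad\eta\leq\min\{\theta,\theta+\delta\}.
\end{align*}
\end{enumerate}
\end{theorem}

\begin{remark}
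By (ii), the space $[\gL^p(\T),H^1(\T)]_{\theta,r}$ is not equal to any of the spaces $[H]_w^{(\eta,s)}$ if $p\neq2$. Hence \cite[Theorem 3.1]{BS} does not carry over with a single integral operator. By (i), one operator per function recovers the space exactly only if $p>2$ and $r=\infty$. In all other cases the weight has to vary with the block, as it does in Definition \ref{def:power}.
\end{remark}

\section{Application to statistical learning}\label{sec:appl}

Consider least squares regression with regression function $f$, and suppose that the distribution of the covariates is only known to have a density $w$ with respect to $\nu$. For $\lambda>0$, the population solution of Tikhonov regularisation is
\[
f_{w,\lambda}:=\operatorname*{argmin}_{h\in H}\big(\|f-h\|_w^2+\lambda\|h\|_H^2\big)=\sum_{i\in I}\frac{\mu_{i,w}}{\lambda+\mu_{i,w}}\,b_{i,w}(f)\,e_{i,w}.
\]
For $p>2$, the set $\W_p$ consists of the weights in the unit ball of $\gL^{p/(p-2)}(\nu)$. It thus describes covariate shift under a moment condition on the density ratio. For $p=\infty$, it contains every distribution equivalent to $\nu$. For one fixed weight, the link between approximation rates and fine index $\infty$ is due to \cite{SZ}. Our results give the exact condition for a rate to hold under all of these shifts.

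\begin{proposition}\label{prop:shift}
Let $2<p\leq\infty$ and $0<\theta<1$, and let Assumption H$_p$ be satisfied. For $f\in\gL^p(\nu)$, the following statements are equivalent:
\begin{enumerate}
\item $f\in[\gL^p(\nu),H]_{\theta,\infty}$.
\item There is a $C$ such that $\|f-f_{w,\lambda}\|_w\leq C\lambda^{\theta/2}$ for all $w\in\W_p$ and $\lambda>0$.
\item For every $w\in\W_p$ there is a $C_w$ such that $\|f-f_{w,\lambda}\|_w\leq C_w\lambda^{\theta/2}$ for all $\lambda>0$.
\end{enumerate}
\end{proposition}

\begin{remark}
The learning rates of \cite{SHS} require an inequality of the form $\|h\|_\infty\leq C\|h\|_{\gL^2(P)}^{1-\beta}\|h\|_H^\beta$ for the distribution $P$ of the covariates. Embeddings of this kind are characterised for a given measure in \cite[Theorem 3.4]{BS}. Lemma \ref{lem:design}, which is the main step towards Theorem \ref{thm:fixed}, constructs such a measure: under the eigenvalue condition of that theorem with $p=\infty$, the inequality holds for some probability measure $P$ equivalent to $\nu$.
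\end{remark}

\section{Proofs}\label{sec:proofs}

We use two classical results. The first is Maurey's factorisation theorem \cite{Maurey} for operators on a Hilbert space. The density can be taken strictly positive by averaging it with a fixed element of $\U$.

\begin{theorem}\label{thm:maurey}
Let $0<p<2$ and let $\nu$ be $\sigma$-finite. There is a constant $C_p$ such that for every Hilbert space $G$ and every bounded linear $V:G\to\gL^p(\nu)$, there is a $u\in\U$ with $\|Vg\|_{u^\sigma}\leq C_p\|V\|\|g\|_G$ for all $g\in G$.
\end{theorem}

The second is a special case of Fan's minimax theorem \cite{Fan}.

\begin{theorem}\label{thm:fan}
Let $B$ be a compact convex subset of a Hausdorff topological vector space and let $W$ be a convex set. If $\Phi:B\times W\to\mathbb R$ is convex and lower semicontinuous in the first variable and concave in the second, then $\inf_B\sup_W\Phi=\sup_W\inf_B\Phi$.
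\end{theorem}

\subsection{Auxiliary results on weights}

Let $w=u^\sigma$ with $u\in\U$, let $A$ be measurable, and let $a>0$ satisfy $\int_Au\gd\nu\leq a$. H\"older's inequality gives
\begin{equation}\label{eq:holder}
\|g\one_A\|_w\leq a^{\sigma/2}\|g\one_A\|_p\quad\text{if }p>2,\qquad
\|g\one_A\|_w\geq a^{\sigma/2}\|g\one_A\|_p\quad\text{if }p<2.
\end{equation}
We often use this with $A=X$ and $a=1$.

\begin{lemma}\label{lem:weights}
Let Assumption H$_p$ be satisfied.
\begin{enumerate}
\item If $p>2$, then $\W_p=\{u^\sigma\mid u\in\U\}$. This set is convex, and $\|g\|_p=\sup_{w\in\W_p}\|g\|_w$ for all measurable $g$. If $g\notin\gL^p(\nu)$, then $\|g\|_w=\infty$ for some $w\in\W_p$.
\item If $p<2$, then there is a $u_*\in\U$ such that $u^\sigma\in\W_p$ whenever $u\in\U$ and $u\geq cu_*$ for some $c>0$. For every $g\in\gL^p(\nu)$, there is a $u\in\U$ with $u\geq u_*/2$ and $\|g\|_{u^\sigma}\leq2^{-\sigma/2}\|g\|_p$.
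\end{enumerate}
\end{lemma}
\begin{proof}
Let $(h_n)$ be weakly null in $H$, so that $h_n\to0$ pointwise. Recall that if $g_n\to0$ almost everywhere and $(g_n)$ is bounded in $\gL^q(\nu)$, where $1<q\leq\infty$, then $\int g_nv\gd\nu\to0$ for all $v$ in the conjugate space $\gL^{q'}(\nu)$.

\ada{i} Taking $g_n=h_n^2$, $q=p/2$, and $v=u^\sigma$ shows $\|h_n\|_{u^\sigma}\to0$, so the embedding is compact for every $u\in\U$. Thus $\W_p$ is the set of weights in the unit ball of $\gL^{1/\sigma}(\nu)$. This gives the convexity and, by duality, the formula for $\|g\|_p$. If $\|g\|_p=\infty$, choose $w_n\in\W_p$ with $\|g\|_{w_n}\geq2^n$ and take $w=\sum_{n\geq1}2^{-n}w_n$.

\ada{ii} By Theorem \ref{thm:maurey}, there is a $u_1\in\U$ with $H\hookrightarrow\gL^2(u_1^\sigma)$. Taking $g_n=(h_n^2u_1^\sigma)^{p/2}$, $q=2/p$, and $v=u_1^{1-p/2}$ shows $\|h_n\|_p\to0$. Hence for each $m\geq2$ there is a closed subspace $H_m\subset H$ of finite codimension on which $\|h\|_p\leq m^{-1}2^{m\sigma/2}\|h\|_H$. Indeed, otherwise we could inductively choose an orthonormal sequence whose $\gL^p$-quasi-norms are bounded below.

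Let $u_m$ be given by Theorem \ref{thm:maurey} for $H_m$, and put $u_*:=\sum_{m\geq1}2^{-m}u_m$. Since $\sigma<0$, we have $u_*^\sigma\leq2^{-m\sigma}u_m^\sigma$. So $H\hookrightarrow\gL^2(u_*^\sigma)$, and this embedding has norm at most $C_p/m$ on $H_m$. It is therefore compact, and the same holds for $u^\sigma\leq c^\sigma u_*^\sigma$. For the last assertion and $g\neq0$, take $u=(u_*+|g|^p/\|g\|_p^p)/2$ and use $2+p\sigma=p$.
\end{proof}

For $f\in\gL^2(w)$, let $f_w^\perp:=f-\sum_ib_{i,w}(f)e_{i,w}$. Minimising coefficient by coefficient gives
\begin{equation}\label{eq:Q}
Q_w(f,\lambda):=\inf_{h\in H}\big(\|f-h\|_w^2+\lambda\|h\|_H^2\big)=\|f_w^\perp\|_w^2+\sum_{i\in I}\frac{\lambda}{\lambda+\mu_{i,w}}\,b_{i,w}(f)^2.
\end{equation}

\begin{lemma}\label{lem:minimax}
Let $p\geq2$, $f\in\gL^p(\nu)$, and $Q(f,\lambda):=\sup_{w\in\W_p}Q_w(f,\lambda)$. Then
\[
Q(f,t^2)\leq K(f,t,\gL^p(\nu))^2\leq2\,Q(f,t^2),\qquad t>0.
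\]
\end{lemma}
\begin{proof}
It suffices to show $Q(f,\lambda)=\inf_{h\in H}(\|f-h\|_p^2+\lambda\|h\|_H^2)$, which is trivial for $p=2$. For $p>2$, comparison with $h=0$ shows that this infimum and those in \eqref{eq:Q} may be restricted to the ball $B\subset H$ of radius $\|f\|_p/\sqrt\lambda$. This ball is weakly compact. The function $\Phi(h,w):=\|f-h\|_w^2+\lambda\|h\|_H^2$ is convex and weakly lower semicontinuous in $h$ and affine in $w$. Now apply Theorem \ref{thm:fan} and Lemma \ref{lem:weights} (i).
\end{proof}

For $p\neq2$, we need a smoothing operation. Let $\rho:=2^{-1/(2|\sigma|)}$ and $c_\rho:=(1-\rho)/(1+\rho)$. For a sequence $(\alpha_j)_{j\in\Z}$ of non-negative numbers or functions, put $\tilde\alpha_j:=c_\rho\sum_m\rho^{|j-m|}\alpha_m$. Each $\tilde\alpha_j$ is a convex combination of the $\alpha_m$, and
\begin{equation}\label{eq:smooth}
\tilde\alpha_j\geq c_\rho\alpha_j,\qquad\tilde\alpha_{j\pm1}\geq\rho\,\tilde\alpha_j,\qquad\sum_j\tilde\alpha_j=\sum_j\alpha_j.
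\end{equation}

\subsection{Proof of Theorem \ref{thm:main}}

\begin{proof}[Proof of Theorem \ref{thm:main} for $p\geq2$]
Let $f\in\gL^p(\nu)$, and write $c_j:=\sup_wc_{j,w}(f)$ and $d_l:=2^{-l\theta}Q(f,2^l)$. Lemma \ref{lem:minimax} and Lemma \ref{lem:discrete} (i) with $t_l=2^{l/2}$ give
\[
\|f\|_{[\gL^p(\nu),H]_{\theta,r}}^2\asymp\|(d_l)_l\|_{\ell^{r/2}}.
\]
Suppose that this is finite. Then $Q(f,2^l)\to0$ as $l\to-\infty$, so $f_w^\perp=0$ for all $w\in\W_p$ by \eqref{eq:Q}. For $i\in M_{j,w}$ we have $\mu_{i,w}^{-\theta}\leq2^{-j\theta}$ and $2^j/(2^j+\mu_{i,w})\geq1/3$. Hence $c_j^2\leq3d_j$, which proves one inclusion.

Conversely, let $f\in[H]^{(p,\theta,r)}$. For $i\in M_{j,w}$ we have
\[
\frac{2^l}{2^l+\mu_{i,w}}\,\mu_{i,w}^\theta\leq\min\{1,2^{l-j}\}\,2^{(j+1)\theta}.
\]
Inserting this into \eqref{eq:Q} and taking the supremum over $w$ yields
\[
d_l\leq2\sum_{j\in\Z}\min\big\{2^{(j-l)\theta},2^{(l-j)(1-\theta)}\big\}\,c_j^2.
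\]
Convolution with an exponentially decaying sequence is bounded on $\ell^{r/2}$ for all $0<r\leq\infty$. This proves the other inclusion.
\end{proof}

Applying the case $p=2$ to the measure $w\gd\nu$, we obtain
\begin{equation}\label{eq:hilbert}
[H]_w^{(\theta,r)}=[\gL^2(w),H]_{\theta,r}
\end{equation}
with constants independent of $w$. We use this below without further mention.

For $p<2$, it is easy to split $f$ into pieces and to find a good weight for each piece. The difficulty is that a piece need not have its spectrum in the right place for its own weight. We make the weights vary slowly, so that the misplaced parts can be handed to the neighbouring scales with a gain.

\begin{proof}[Proof of Theorem \ref{thm:main} for $p<2$]
If $f_j$ and $w_j$ are as in Definition \ref{def:power} (ii), then $\|f_j\|_p\leq\|f_j\|_{w_j}$ and $2^{j/2}\|f_j\|_H\leq\|f_j\|_{w_j}$. Lemma \ref{lem:discrete} (ii) with $t_j=2^{j/2}$ thus gives $[H]^{(p,\theta,r)}\hookrightarrow[\gL^p(\nu),H]_{\theta,r}$.

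For the converse, fix $L\in\mathbb N$, depending only on $\theta$ and $r$, so large that $N:=2^L$ satisfies
\[
\varepsilon:=\sqrt3\,N^{-\min\{\theta,1-\theta\}/2}\leq2^{-1-\max\{1,1/r\}},
\]
and put $t_n:=N^{n/2}$. Let $f\in[\gL^p(\nu),H]_{\theta,r}$ have quasi-norm $1$. By Lemma \ref{lem:discrete}, we have $f=\sum_ng_n$ with $g_n\in H$ and $\|(t_n^{-\theta}J(g_n,t_n,\gL^p(\nu)))_n\|_{\ell^r}\lesssim1$.

\emph{Step 1: the weights.} Let $u_n$ be given by Lemma \ref{lem:weights} (ii) for $g_n$, and put $v_n:=\tilde u_n^\sigma$. By \eqref{eq:smooth} and $\rho^\sigma=\sqrt2$, we have
\[
v_n\in\W_p,\qquad v_{n\pm1}\leq2v_n,\qquad\|g_n\|_{v_n}\lesssim\|g_n\|_p.
\]
Equip $H$ with the equivalent norms $\|h\|_{(n)}:=t_n^{-\theta}(\|h\|_{v_n}^2+t_n^2\|h\|_H^2)^{1/2}$. Let $\mathcal E$ be the space of sequences $\mathbf h=(h_n)_{n\in\Z}$ in $H$ with finite quasi-norm $\|(\|h_n\|_{(n)})_n\|_{\ell^r}$. It is complete, and the $\min\{1,r\}$-th power of its quasi-norm is subadditive. We have $\|\mathbf g\|_{\mathcal E}\lesssim1$ for $\mathbf g:=(g_n)$. By \eqref{eq:holder} and Lemma \ref{lem:discrete} (ii), $\Sigma\mathbf h:=\sum_nh_n$ converges in $\gL^p(\nu)$ for every $\mathbf h\in\mathcal E$.

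\emph{Step 2: localising the spectrum.} Let $P_n^-$, $P_n^0$, and $P_n^+$ be the orthogonal projections in $H$ onto the closed spans of those $e_{i,v_n}$ whose eigenvalues lie in $(0,N^{n-1}]$, $(N^{n-1},N^{n+1}]$, and $(N^{n+1},\infty)$, respectively. They are also contractions for $\|\cdot\|_{v_n}$. For $h\in H$, we have $t_{n+1}\|P_n^+h\|_H\leq\|h\|_{v_n}$ and $\|P_n^-h\|_{v_n}\leq t_{n-1}\|h\|_H$. Together with $v_{n\pm1}\leq2v_n$, this gives
\begin{align*}
\|P_n^+h\|_{(n+1)}^2&\leq3t_{n+1}^{-2\theta}\|h\|_{v_n}^2\leq3N^{-\theta}\|h\|_{(n)}^2\leq\varepsilon^2\|h\|_{(n)}^2,\\
\|P_n^-h\|_{(n-1)}^2&\leq3t_{n-1}^{2-2\theta}\|h\|_H^2\leq3N^{\theta-1}\|h\|_{(n)}^2\leq\varepsilon^2\|h\|_{(n)}^2.
\end{align*}
Define linear operators on $\mathcal E$ by
\[
(P\mathbf h)_n:=P_n^0h_n,\qquad(R\mathbf h)_n:=P_{n-1}^+h_{n-1}+P_{n+1}^-h_{n+1}.
\]
Then $\Sigma=\Sigma P+\Sigma R$ and $\|R\|\leq2^{\max\{1,1/r\}}\varepsilon\leq1/2$. The Neumann series therefore yields an $\mathbf h\in\mathcal E$ with $\mathbf h-R\mathbf h=\mathbf g$ and $\|\mathbf h\|_{\mathcal E}\lesssim1$. It satisfies
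\[
f=\Sigma\mathbf g=\Sigma\mathbf h-\Sigma R\mathbf h=\sum_{n\in\Z}P_n^0h_n.
\]

\emph{Step 3: passing to dyadic blocks.} Write $j\in\Z$ as $j=nL+m$ with $0\leq m<L$. Let $f_j$ be the part of the expansion of $h_n$ in the $e_{i,v_n}$ that belongs to eigenvalues in $(2^{nL-L+2m},2^{nL-L+2m+2}]$. For fixed $n$, these $L$ functions add up to $P_n^0h_n$. Put $w_j:=2^{L-m}v_n$, which lies in $\W_p$ because $\sigma<0$. With respect to $w_j$, the eigenvalues occurring in $f_j$ lie in $(2^j,2^{j+2}]$, as Definition \ref{def:power} requires. Moreover, $2^{-j\theta/2}\|f_j\|_{w_j}\leq2^{L/2}\|h_n\|_{(n)}$, so these numbers have $\ell^r$-quasi-norm $\lesssim1$. The series $\sum_jf_j$ converges in $\gL^p(\nu)$ by the estimates at the start of the proof, and its sum is $f$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:one}}

If the scale $t_j$ receives only a fraction $a_j$ of the available density, it moves to $a_j^{\sigma/2}t_j$. The following lemma records the effect.

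\begin{lemma}\label{lem:transfer}
Let $p\neq2$, $w\in\W_p$, and $t_j=q^j$ with $q\geq\sqrt2$. Let $a:=\tilde\alpha$ for a non-zero summable sequence $\alpha\geq0$, and let $\gamma_j\geq0$.
\begin{enumerate}
\item If $f\in\gL^2(w)$ and $K(f,a_j^{\sigma/2}t_j,\gL^2(w))\gtrsim a_j^{\sigma/2}t_j^\theta\gamma_j$ for all $j$, then $\|f\|_{[\gL^2(w),H]_{\theta,r}}\gtrsim\|a^\delta\gamma\|_{\ell^r}$.
\item If $f=\sum_jf_j$ in $\gL^p(\nu)$ with $\|f_j\|_w\lesssim a_j^{\sigma/2}t_j^\theta\gamma_j$ and $\|f_j\|_H\lesssim t_j^{\theta-1}\gamma_j$, then $\|f\|_{[\gL^2(w),H]_{\theta,r}}\lesssim\|a^\delta\gamma\|_{\ell^r}$.
\end{enumerate}
\end{lemma}
\begin{proof}
Put $t_j':=a_j^{\sigma/2}t_j$. By \eqref{eq:smooth}, the ratios $t_{j+1}'/t_j'$ lie in $[2^{-1/4}q,2^{1/4}q]$. Moreover, $(t_j')^{-\theta}a_j^{\sigma/2}t_j^\theta=a_j^\delta$. Now apply parts (i) and (ii) of Lemma \ref{lem:discrete} to $(t_j')$. The sums in $\gL^p(\nu)$ and $\gL^2(w)$ agree, since a subsequence of the partial sums converges almost everywhere to both.
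\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:one}]
The first inclusion in (i) and the second in (ii) follow from \eqref{eq:holder} and \eqref{eq:hilbert}. For the others, let $t_j:=2^j$.

\ada{i} Let $f$ belong to the intersection. Then $f\in\gL^p(\nu)$ by Lemma \ref{lem:weights}. Put $\gamma_j:=t_j^{-\theta}K(f,t_j,\gL^p(\nu))$. By Lemma \ref{lem:minimax}, there are $u_j\in\U$ with $K(f,t_j,\gL^2(u_j^\sigma))\geq t_j^\theta\gamma_j/2$.

Given $\alpha\geq0$ with $\sum_j\alpha_j=1$, let $a:=\tilde\alpha$ and $w:=(\sum_ja_ju_j)^\sigma\in\W_p$. Then $w\geq a_j^\sigma u_j^\sigma$, and hence
\[
K(f,a_j^{\sigma/2}t_j,\gL^2(w))\geq a_j^{\sigma/2}K(f,t_j,\gL^2(u_j^\sigma))\geq\tfrac12a_j^{\sigma/2}t_j^\theta\gamma_j.
\]
Lemma \ref{lem:transfer} (i) and \eqref{eq:smooth} give $\|f\|_{[H]_w^{(\theta,r)}}\gtrsim\|\alpha^\delta\gamma\|_{\ell^r}$. The supremum of the right-hand side over $\alpha$ is the norm of multiplication by $\gamma$ from $\ell^{1/\delta}$ to $\ell^r$, which is $\|\gamma\|_{\ell^{r^*}}$. This proves the norm inequality. If $\|\gamma\|_{\ell^{r^*}}$ were infinite, we could choose $\alpha^{(n)}$ with $\|(\alpha^{(n)})^\delta\gamma\|_{\ell^r}\geq n2^{n\delta}$. Then $\alpha=\sum_{n\geq1}2^{-n}\alpha^{(n)}$ would give a $w$ with $f\notin[H]_w^{(\theta,r)}$, a contradiction.

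\ada{ii} Here $\delta<0$, so $r^*<\infty$ and $1+\delta r^*=r^*/r$. Let $0\neq f\in[\gL^p(\nu),H]_{\theta,r^*}$. By Lemma \ref{lem:discrete}, we have $f=\sum_jf_j$, where $\gamma_j:=t_j^{-\theta}J(f_j,t_j,\gL^p(\nu))$ satisfies $\|\gamma\|_{\ell^{r^*}}\lesssim\|f\|_{[\gL^p(\nu),H]_{\theta,r^*}}$. By homogeneity, assume $\|\gamma\|_{\ell^{r^*}}=1$.

Let $u_j$ be given by Lemma \ref{lem:weights} (ii) for $f_j$. Put $\alpha_j:=\gamma_j^{r^*}$, $a:=\tilde\alpha$, and $w:=(\sum_ja_ju_j)^\sigma\in\W_p$. Then $w\leq a_j^\sigma u_j^\sigma$, so $\|f_j\|_w\lesssim a_j^{\sigma/2}\|f_j\|_p$. Moreover, $a_j^\delta\gamma_j\lesssim\gamma_j^{r^*/r}$ whenever $\gamma_j>0$. Lemma \ref{lem:transfer} (ii) now gives $\|f\|_{[H]_w^{(\theta,r)}}\lesssim1$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:fixed}}

We may assume $H\neq\{0\}$. Fix a countable dense subset $D$ of $H\setminus\{0\}$. For a weight $v$ such that $H$ is compactly embedded into $\gL^2(v)$, put
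\[
\Psi(v):=\sum_{i\in I}\mu_{i,v}^\beta,\qquad\kappa_v(x):=\sup_{h\in D}\frac{|h(x)|}{\|h\|_v^{1-\beta}\|h\|_H^\beta}.
\]

\begin{lemma}\label{lem:potential}
If $v'\leq v$ are weights and $\Psi(v)<\infty$, then $\Psi(v)-\Psi(v')\geq\beta\int\kappa_v^2(v-v')\gd\nu$.
\end{lemma}
\begin{proof}
Write $\mu_i$ and $e_i$ for $\mu_{i,v}$ and $e_{i,v}$. For $h=\sum_ib_ie_i\in H$, H\"older's inequality gives $\sum_ib_i^2\mu_i^{-\beta}\leq\|h\|_v^{2-2\beta}\|h\|_H^{2\beta}$. By the Cauchy--Schwarz inequality, we obtain $\kappa_v^2\leq\sum_i\mu_i^\beta e_i^2$.

Let $\phi_i:=\sqrt{\mu_i}\,e_i$ and $\phi_l':=\sqrt{\mu_{l,v'}}\,e_{l,v'}$. Both families are orthonormal bases of $H$, and $\|\phi_i\|_{v'}^2=\sum_l\mu_{l,v'}\langle\phi_i,\phi_l'\rangle_H^2$. Jensen's inequality and summation over $i$ yield $\Psi(v')\leq\sum_i\|\phi_i\|_{v'}^{2\beta}$. Now $\|\phi_i\|_{v'}^2=\mu_i(1-x_i)$ with $x_i:=\int e_i^2(v-v')\gd\nu\in[0,1]$, and $(1-x_i)^\beta\leq1-\beta x_i$. Thus $\Psi(v')\leq\Psi(v)-\beta\sum_i\mu_i^\beta x_i$, and the assertion follows.
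\end{proof}

\begin{lemma}\label{lem:design}
Under the assumptions of Theorem \ref{thm:fixed}, there are a probability density $u$ with $w:=u^\sigma\in\W_p$ and a constant $C$ such that for all $h\in H$,
\begin{equation}\label{eq:pointwise}
|h|\leq Cu^{1/p}\|h\|_w^{1-\beta}\|h\|_H^\beta\qquad\text{almost everywhere.}
\end{equation}
\end{lemma}
\begin{proof}
We keep doubling the density wherever the inequality fails. Choose $u_0\in\U$ with $u_0^\sigma\in\W_p$ and $\Psi(u_0^\sigma)<\infty$, and define recursively
\[
w_n:=u_n^\sigma,\qquad B_n:=\{\kappa_{w_n}>u_n^{1/p}\},\qquad u_{n+1}:=(1+\one_{B_n})u_n.
\]
Each $w_n$ is comparable to $w_0$, so $\Psi(w_n)$ is defined and finite. Let $m_n:=\int u_n\gd\nu$. Since $2/p+\sigma=1$, we have
\[
\int_{B_n}\kappa_{w_n}^2w_n\gd\nu\geq\int_{B_n}u_n\gd\nu=m_{n+1}-m_n.
\]
We claim that $(m_n)$ is bounded. If $p<2$, then $w_{n+1}\leq w_n$, and Lemma \ref{lem:potential} gives
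\[
\Psi(w_n)-\Psi(w_{n+1})\geq\beta(1-2^\sigma)(m_{n+1}-m_n).
\]
Summing over $n$ proves the claim. If $p>2$, then $w_n\leq w_{n+1}\leq2w_n$, so $\kappa_{w_{n+1}}^2\geq\kappa_{w_n}^2/2$. In this case Lemma \ref{lem:potential} gives
\[
\Psi(w_{n+1})-\Psi(w_n)\geq\tfrac\beta2(2^\sigma-1)(m_{n+1}-m_n).
\]
On the other hand, $m_n^{-\sigma}w_n\in\W_p$, so $\Psi(w_n)\leq m_n^{\sigma\beta}\sup_{\W_p}\Psi$. Hence $m_n-m_0\lesssim m_n^{\sigma\beta}$, and the claim follows from $\sigma\beta<1$.

Consequently, $u_\infty:=\lim_nu_n$ is integrable, and almost every $x$ lies in only finitely many $B_n$. For such an $x$, all large $n$, and all $h\in D$, we have
\[
|h(x)|\leq u_\infty(x)^{1/p}\|h\|_{w_n}^{1-\beta}\|h\|_H^\beta.
\]
Moreover, $\|h\|_{w_n}\to\|h\|_{u_\infty^\sigma}$ by monotone or dominated convergence. Let $u:=u_\infty/\int u_\infty\gd\nu$. Then $w=u^\sigma\in\W_p$, by Lemma \ref{lem:weights} if $p>2$ and by $w\lesssim w_0$ if $p<2$. We obtain \eqref{eq:pointwise} for $h\in D$, and by density for all $h\in H$.
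\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:fixed}]
Let $w$ be as in Lemma \ref{lem:design}. The embeddings involving $[H]_w^{(\theta,r)}$ follow from \eqref{eq:holder} and \eqref{eq:hilbert}. For $h\in H$, write $Z:=C\|h\|_w^{1-\beta}\|h\|_H^\beta$.

\ada{i} For $p<\infty$, \eqref{eq:pointwise} gives $|h|^p\leq Z^{p-2}h^2w$, and thus $\|h\|_p\leq Z^\sigma\|h\|_w^{1-\sigma}$. For $p=\infty$, this is \eqref{eq:pointwise} itself. Hence $\|h\|_p\lesssim\|h\|_w^{1-\xi}\|h\|_H^\xi$ with $\xi:=\sigma\beta$. As $\xi+\theta(1-\xi)=\vartheta$, Lemma \ref{lem:reiteration} yields the remaining embedding.

\ada{ii} Now \eqref{eq:pointwise} gives $h^2w\leq Z^{2-p}|h|^p$, and thus $\|h\|_w^{1-\sigma}\leq Z^{-\sigma}\|h\|_p$. Rearranging, we find $\|h\|_w\lesssim\|h\|_p^{1-\xi}\|h\|_H^\xi$ with $1-\xi:=1/(1-\sigma\beta)$. Since $1-\vartheta=(1-\theta)(1-\sigma\beta)$, we have $\xi+\vartheta(1-\xi)=\theta$, and Lemma \ref{lem:reiteration} applies again.
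\end{proof}

\subsection{Proof of Theorem \ref{thm:sharp}}

Let $\|h\|_H^2=\|h\|_2^2+\|h'\|_2^2$, and note that $1\in\W_p$. We write $\Delta_yg:=g(\cdot+y)-g$, so that $\|\Delta_yh\|_2\leq y\|h\|_H$ for $y>0$.

Fix a non-zero smooth function $\psi$ with compact support in $(0,1)$. For an interval $A\subset\T$, let $\psi_A$ be its affine copy on $A$, and put $t_A:=|A|^{1/p+1/2}$. Then
\begin{equation}\label{eq:bump}
J(\psi_A,t_A,\gL^p(\nu))\lesssim|A|^{1/p}\lesssim\|(\psi_A-h)\one_A\|_p+t_A\|h\|_H\qquad\text{for all }h\in H.
\end{equation}
The first inequality follows by scaling. Scaling reduces the second to
\[
\inf_{g\in H^1(0,1)}\big(\|\psi-g\|_{\gL^p(0,1)}+\|g'\|_{\gL^2(0,1)}\big)>0.
\]
This holds because $|g-g(0)|\leq\|g'\|_{\gL^2(0,1)}$ and $\psi$ has positive distance from the constants.

\begin{proof}[Proof of Theorem \ref{thm:sharp}]
\ada{i} The conditions are sufficient by Theorem \ref{thm:one}, since the interpolation spaces increase with the fine index. For necessity, we associate two functions $F$ and $G$ with every bounded sequence $(\gamma_n)_{n\geq1}$ of non-negative numbers. Each of them will belong to $[\gL^p(\nu),H]_{\theta,s}$ if and only if $\gamma\in\ell^s$, whereas
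\[
F\in S\Leftrightarrow\gamma\in\ell^r,\qquad G\in S\Leftrightarrow\gamma\in\ell^{r^*}.
\]
This clearly suffices.

Let $F(x):=\sum_n2^{-n\theta}\gamma_n\cos(2\pi2^nx)$. If $\gamma\in\ell^s$, then $F\in[\gL^p(\nu),H]_{\theta,s}$ by Lemma \ref{lem:discrete} (ii). For the converse, let $m:=\min\{p,2\}$ and $y:=2^{-n-1}$. On square-integrable functions with frequencies in $\{\pm2^l\mid l\geq1\}$, the quasi-norms $\|\cdot\|_m$ and $\|\cdot\|_2$ are equivalent, see \cite[Chapter V, Theorem 8.20]{Zygmund}. Hence, for all $h\in H$,
\[
2^{-n\theta}\gamma_n\leq\|\Delta_yF\|_2\lesssim\|\Delta_yF\|_m\lesssim\|F-h\|_p+2^{-n}\|h\|_H,
\]
and Lemma \ref{lem:discrete} (i) gives the converse. This argument also applies to $p=2$. Since $S$ lies between $[\gL^p(\nu),H]_{\theta,r}$ and $[\gL^2(\nu),H]_{\theta,r}$, we conclude that $F\in S$ if and only if $\gamma\in\ell^r$.

Next, let $A_n:=(2^{-n},2^{-n+1})$ and $q:=2^{1/p+1/2}$, so that $t_{A_n}=q^{-n}$. Put
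\[
G:=\sum_{n\geq1}G_n,\qquad G_n:=\gamma_nq^{-n\theta}2^{n/p}\psi_{A_n}.
\]
By \eqref{eq:bump} and Lemma \ref{lem:discrete}, $G\in[\gL^p(\nu),H]_{\theta,s}$ if and only if $\gamma\in\ell^s$. Given $w=u^\sigma\in\W_p$, put $\alpha_{-n}:=\int_{A_n}u\gd\nu$ for $n\geq1$, $\alpha_j:=0$ for $j\geq0$, and $a:=\tilde\alpha$. We use Lemma \ref{lem:transfer} with $j=-n$.

If $p>2$, then \eqref{eq:holder} gives $\|G_n\|_w\lesssim a_{-n}^{\sigma/2}\|G_n\|_p$. By Lemma \ref{lem:transfer} (ii) and H\"older's inequality,
\[
\|G\|_{[\gL^2(w),H]_{\theta,r}}\lesssim\|(a_{-n}^\delta\gamma_n)_n\|_{\ell^r}\leq\|\gamma\|_{\ell^{r^*}}.
\]
So $\gamma\in\ell^{r^*}$ implies $G\in S$. If $p<2$ and $G\in\gL^2(w)$, then \eqref{eq:holder} gives $\|G-h\|_w\gtrsim a_{-n}^{\sigma/2}\|(G_n-h)\one_{A_n}\|_p$. By \eqref{eq:bump}, Lemma \ref{lem:transfer} (i), and H\"older's inequality,
\[
\|G\|_{[\gL^2(w),H]_{\theta,r}}\gtrsim\|(a_{-n}^\delta\gamma_n)_n\|_{\ell^r}\geq\|\gamma\|_{\ell^{r^*}}.
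\]
So $G\in S$ implies $\gamma\in\ell^{r^*}$. In both cases, the opposite implication follows from Theorem \ref{thm:one}.

\ada{ii} We first check the assumption of Theorem \ref{thm:fixed}. For $p<2$, use $\mu_{i,1}\asymp i^{-2}$. For $p>2$ and $w\in\W_p$, we have $\int w\gd\nu\leq1$. Hence $\T$ splits into at most $2n$ intervals whose length and $w$-mass are at most $1/n$. If $h\in H$ vanishes at their endpoints, then $\|h\|_w^2\leq n^{-2}\|h\|_H^2$. The min-max principle gives $\mu_{2n+1,w}\leq n^{-2}$. As $\mu_{1,w}\lesssim1$, every $\beta>1/2$ is admissible.

Now fix $w=u^\sigma\in\W_p$. The inclusions in question are continuous by the closed graph theorem. We test them on single functions, using \eqref{eq:single}.

Let $h_n(x):=\cos(2\pi nx)$, and let $E$ be $\gL^p(\nu)$ or $\gL^2(w)$. Since $1\in H\subset E$, we have $J(h_n,1/n,E)\lesssim1$. We also have $K(h_n,1/n,E)\gtrsim1$ for large $n$. Otherwise, along a subsequence, there would be $g_n\in H$ with $h_n-g_n\to0$ in measure and $\|g_n\|_H/n\to0$. With $y=1/(2n)$, it would follow that $-2h_n=\Delta_y(h_n-g_n)+\Delta_yg_n\to0$ in measure, which is false. Thus $h_n$ has quasi-norm $\asymp n^\theta$ in $[\gL^p(\nu),H]_{\theta,r}$ and $\asymp n^\eta$ in $[H]_w^{(\eta,s)}$. The first inclusion therefore forces $\eta\geq\theta$, and the second forces $\eta\leq\theta$.

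Finally, choose an interval $A$ of length $1/n$ with $\int_Au\gd\nu\leq1/n$. By \eqref{eq:bump},
\[
\|\psi_A\|_{[\gL^p(\nu),H]_{\theta,r}}\asymp t_A^{-\theta}n^{-1/p}=n^{\theta+\delta-1/2}.
\]
Note that $n^{-\sigma/2}t_A=1/n$ and $n^{-\sigma/2-1/p}=n^{-1/2}$. If $p>2$, then \eqref{eq:holder} and \eqref{eq:bump} give $J(\psi_A,1/n,\gL^2(w))\lesssim n^{-1/2}$. So $\|\psi_A\|_{[H]_w^{(\eta,s)}}\lesssim n^{\eta-1/2}$, and the first inclusion forces $\eta\geq\theta+\delta$. If $p<2$, they give $K(\psi_A,1/n,\gL^2(w))\gtrsim n^{-1/2}$. So $\|\psi_A\|_{[H]_w^{(\eta,s)}}\gtrsim n^{\eta-1/2}$, and the second inclusion forces $\eta\leq\theta+\delta$. Since $\delta$ has the sign of $p-2$, this covers all cases.
\end{proof}

\subsection{Proofs concerning applications}

\begin{proof}[Proof of Proposition \ref{prop:shift}]
By Lemma \ref{lem:minimax}, $\|f-f_{w,\lambda}\|_w^2\leq Q_w(f,\lambda)\leq K(f,\sqrt\lambda,\gL^p(\nu))^2$. Hence (i) implies (ii), which trivially implies (iii). Assume (iii). In the identity
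\[
\|f-f_{w,\lambda}\|_w^2=\|f_w^\perp\|_w^2+\sum_{i\in I}\Big(\frac\lambda{\lambda+\mu_{i,w}}\Big)^2b_{i,w}(f)^2,
\]
letting $\lambda\to0$ shows $f_w^\perp=0$, and choosing $\lambda=2^j$ shows $c_{j,w}(f)\leq3C_w$. Thus $f\in[H]_w^{(\theta,\infty)}$ for all $w\in\W_p$, and Theorem \ref{thm:one} gives (i).
\end{proof}

\appendix
\section{Appendix: Interpolation spaces}

The two lemmas below are versions of the equivalence and reiteration theorems, see \cite[Chapter 3]{BL}. We give short proofs because we need scales that are not exactly geometric. The letters $E$ and $E'$ denote spaces of the form $\gL^p(\nu)$ or $\gL^2(w)$ into which $H$ is continuously embedded.

\begin{lemma}\label{lem:discrete}
Let $0<\theta<1$ and $0<r\leq\infty$, and let $(t_j)_{j\in\Z}$ be positive numbers with $1<q_1\leq t_{j+1}/t_j\leq q_2$.
\begin{enumerate}
\item For $f\in E$, we have $\|f\|_{[E,H]_{\theta,r}}\asymp\|(t_j^{-\theta}K(f,t_j,E))_j\|_{\ell^r}$.
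\item If $f_j\in H$ and the numbers $\gamma_j:=t_j^{-\theta}J(f_j,t_j,E)$ form a sequence in $\ell^r$, then $\sum_jf_j$ converges in $E$ and $\|\sum_jf_j\|_{[E,H]_{\theta,r}}\lesssim\|\gamma\|_{\ell^r}$.
\item Every $f\in[E,H]_{\theta,r}$ can be written as $f=\sum_jf_j$ with $f_j\in H$ and $J(f_j,t_j,E)\lesssim K(f,t_j,E)$.
\end{enumerate}
The constants depend only on $\theta,r,q_1,q_2$, and $\tau$, where $\tau:=\min\{p,1\}$ for $E=\gL^p(\nu)$ and $\tau:=1$ for $E=\gL^2(w)$.
\end{lemma}
\begin{proof}
\ada{i} Since $K(f,t,E)$ is non-decreasing and $K(f,t,E)/t$ is non-increasing, $t^{-\theta}K(f,t,E)$ is constant on $[t_j,t_{j+1}]$ up to a factor $q_2$.

\ada{ii} The functions $\|\cdot\|_E^\tau$ and $\|\cdot\|_H^\tau$ are subadditive, and we have $\|f_j\|_E\leq t_j^\theta\gamma_j$ and $\|f_j\|_H\leq t_j^{\theta-1}\gamma_j$. So $\sum_{j\leq l}f_j$ converges in $E$ and $\sum_{j>l}f_j$ converges in $H$. For the sum $f$, this splitting gives
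\[
\big(t_l^{-\theta}K(f,t_l,E)\big)^\tau\leq\sum_jq_1^{-|j-l|\tau\min\{\theta,1-\theta\}}\gamma_j^\tau.
\]
This convolution is bounded on $\ell^{r/\tau}$, and (i) gives the assertion.

\ada{iii} For $f\neq0$, choose $h_j\in H$ with $\|f-h_j\|_E+t_j\|h_j\|_H\leq2K(f,t_j,E)$. Then $h_j\to f$ in $E$ as $j\to-\infty$, and $h_j\to0$ in $H$ as $j\to\infty$. Take $f_j:=h_j-h_{j+1}$.
\end{proof}

Taking $t_j=2^jt$, we obtain in particular
\begin{equation}\label{eq:single}
t^{-\theta}K(h,t,E)\lesssim\|h\|_{[E,H]_{\theta,r}}\lesssim t^{-\theta}J(h,t,E),\qquad h\in H,\ t>0.
\end{equation}

\begin{lemma}\label{lem:reiteration}
Let $0<\xi<1$ and suppose that $\|h\|_{E'}\lesssim\|h\|_E^{1-\xi}\|h\|_H^\xi$ for all $h\in H$. Then $[E,H]_{\xi+\eta(1-\xi),r}\hookrightarrow[E',H]_{\eta,r}$ for all $0<\eta<1$ and $0<r\leq\infty$.
\end{lemma}
\begin{proof}
Decompose $f=\sum_jf_j$ by Lemma \ref{lem:discrete} (iii) with $t_j=2^j$. The assumption gives $J(f_j,t_j^{1-\xi},E')\lesssim t_j^{-\xi}J(f_j,t_j,E)$. Now apply Lemma \ref{lem:discrete} (ii) to $E'$ and the scales $t_j^{1-\xi}$. The sums in $E$ and $E'$ agree almost everywhere.
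\end{proof}

\end{document}
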